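\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The control set of a controllable periodic linear system: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} Consider a periodic linear system which is controllable without constraints, and restrict the controls to a bounded convex neighborhood of the origin. Colonius, Santana, and Setti proved that the autonomized system has exactly one control set with nonvoid interior, and they enclosed it between two sets built from the Floquet spaces. We give a short proof which yields equalities in place of these enclosures. An explicit multiple of a characteristic polynomial provides arbitrarily small controls reaching any given center-unstable vector. The rest follows from superposition and exponential decay. We also recover the description on the Poincar\'e sphere. For quasi-affine systems whose periodic linear subsystems are all controllable, we obtain a unique control set with nonvoid interior without assuming hyperbolicity.

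\medskip
\noindent\textbf{Key words.} periodic linear system, bounded controls, control set, Floquet theory, Cayley--Hamilton theorem

\medskip
\noindent\textbf{AMS subject classification.} 93B05, 93B03, 34H05

\section{Introduction}

This paper concerns the reachable sets and control sets of
\begin{equation}\label{sys}
\dot x(t)=A(t)x(t)+B(t)u(t),\qquad u\in\cU .
\end{equation}
The coefficients $A\in L^\infty(\R,\R^{d\times d})$ and $B\in L^\infty(\R,\R^{d\times m})$ have a common period $T>0$. The set $\cU$ consists of the measurable functions with values almost everywhere in $U$, a bounded convex neighborhood of $0\in\R^m$. We assume that the system is controllable when the constraint $u(t)\in U$ is dropped.

Adjoining the phase $t \bmod T$ to the state gives an autonomous system on $\Sp^1\times\R^d$. Colonius, Santana, and Setti \cite[Theorems 4.3 and 4.6]{CSS} describe its reachable and controllable sets by the spectral subbundles of $\dot x=A(t)x$. They show that there is exactly one control set with nonvoid interior, and that this set is unbounded precisely in the center directions. We reprove these two theorems, with equalities in place of their inner and outer estimates. For autonomous systems such equalities are known; cf.\ Sontag \cite[Corollary 3.6.7]{Son98} and Colonius, Santana, and Viscovini \cite[Theorem 2.16]{CSV}.

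The central step is to reach every center-unstable vector from the origin. In \cite{CSS} this is done along the lines of \cite{Son98} and of Colonius, Cossich, and Santana \cite{CCS}. One uses induction over Jordan chains, selects times at which the powers of a multiplier are nearly real, and absorbs the error terms by a lemma on open convex sets. An induction over Jordan blocks also underlies Da Silva's recent results on Lie groups \cite{DaS}. The other classical method is indirect and combines a separating hyperplane with the growth behavior of the adjoint solutions; cf.\ Lee and Markus \cite{LM} and Schmitendorf and Barmish \cite{SB}.

Here the control is written down. Take an unconstrained control $w$ which reaches the vector in time $S$, a multiple of $T$, and put
\[
u=\sum_{k}c_k\,w(\cdot+kS),\qquad\text{where}\quad
\sum_k c_kz^k=1-\prod_{j}\Bigl(1-\frac1n\sum_{k=1}^n\frac{z^k}{\mu_j^k}\Bigr)
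\]
and the $\mu_j$ are the multipliers over time $S$ of modulus at least one. By the Cayley--Hamilton theorem $u$ reaches the same vector, and its size is $O(1/n)$. Real and complex, semisimple and defective multipliers are all covered at once, and neither convexity nor an estimate on the center subspace is needed. A second simplification concerns the control set. Every trajectory approaches the reachable set of the origin exponentially fast, and this gives maximality and uniqueness together. It replaces the scaling argument of \cite{CCS,CSS} and the use of general results on control sets. Only standard linear algebra and linear differential equations enter the proof.

Several ingredients have a history. The identification of inputs with polynomials is Kalman's \cite{KFA}, and an algebraic treatment of bounded controllability for autonomous systems was given by Sontag \cite{Son84}. Lemma \ref{poly} is in substance a case of the known discrete-time theorem; what matters here is its proof by a product of Ces\`aro means, and no priority is claimed for its statement. Translating a reachable point by changing the initial point is the linear case of \cite[Lemma 3.1]{DaS}. Ayala and Da Silva \cite{AD} showed, for linear systems on Lie groups, that the closure of a bounded control set around the identity contains the bounded orbits. Estimate \eqref{attr} below is a quantitative relative of this fact.

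The paper is arranged as follows. Section \ref{S2} collects facts on periodic systems, and Section \ref{S3} fixes the notation for the autonomized system. Section \ref{S4} proves the main results, Theorems \ref{reach} and \ref{main}, and Corollary \ref{orig} restates them in the form given in \cite{CSS}. The last two sections contain applications. Section \ref{S5} treats the Poincar\'e sphere. Section \ref{S6} shows that, of the three hypotheses on quasi-affine systems in \cite[Theorem 7.2]{CSS}, controllability of the periodic subsystems suffices.

\medskip
\noindent\textbf{Notation:} The fiber of $F\subset\Sp^1\times\R^d$ over $\tau$ is $\{x\mid(\tau,x)\in F\}$. Script letters such as $\cE^-$ and $\cK^-$ denote the sets with fibers $E^-_\tau$ and $K^-_\tau$. Sums of such sets, and their products with matrix functions, are taken fiberwise.

\section{Preliminaries}\label{S2}

In this section we fix a common steering time and recall the Floquet splitting.

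Let $X(t,s)$ be the principal fundamental solution of $\dot x=A(t)x$, so that $X(t+T,s+T)=X(t,s)$. The solution of \eqref{sys} with value $x$ at time $s$ is
\begin{equation}\label{vop}
\varphi(t;s,x,u)=X(t,s)x+\int_s^tX(t,\sigma)B(\sigma)u(\sigma)\,d\sigma,\qquad t\in\R .
\end{equation}
A \emph{trajectory} is a solution for some $u\in\cU$. Trajectories can be concatenated, can be shifted by multiples of $T$, and can rest at the origin.

The system is \emph{controllable without constraints} if for all $x,y\in\R^d$ and $s\in\R$ there are $t>s$ and $u\in L^\infty(\R,\R^m)$ with $\varphi(t;s,x,u)=y$. This is assumed throughout Sections \ref{S2}--\ref{S5}. Brunovsk\'y \cite{Bru} showed that the time $dT$ then always suffices. We only need the following weaker fact.

\begin{lemma}\label{time}
There is a positive multiple $S$ of $T$ such that, on every interval of length $S$, unconstrained controls steer any point to any other point.
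\end{lemma}

\begin{proof}
Starting at time $0$, steer each vector of a basis to the origin and let it rest there. By linearity there is $k$ such that every point can be steered to $0$ on $[0,kT]$. Since $X(kT,0)$ is invertible, the integral in \eqref{vop} over $[0,kT]$ takes every value in $\R^d$. An interval of length $S:=(k+1)T$ contains some $[jT,(j+k)T]$. Use controls which vanish outside this subinterval.
\end{proof}

Let $E_0^-$, $E_0^0$, and $E_0^+$ be the sums of the real generalized eigenspaces of $M:=X(T,0)$ for the eigenvalues with $|\mu|<1$, $|\mu|=1$, and $|\mu|>1$. Their images under $X(t,0)$ are the stable, center, and unstable subspaces $E_t^-$, $E_t^0$, and $E_t^+$. These are $T$-periodic in $t$, and they are the corresponding spectral subspaces of $X(t+T,t)=X(t,0)MX(t,0)^{-1}$. Put $E_t^{\pm,0}:=E_t^\pm\oplus E_t^0$, and let $P_t$ be the projection onto $E_t^-$ along $E_t^{+,0}$. Then $P_tX(t,s)=X(t,s)P_s$, and there are $\gamma,\alpha>0$ with
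\begin{equation}\label{decay}
\|X(t,s)P_s\|\le\gamma e^{-\alpha(t-s)}\qquad\text{for }t\ge s .
\end{equation}
Indeed, for $t=t'+jT$ and $s=s'+kT$ with $t',s'\in[0,T)$, the matrix in question is $X(t',0)M^{j-k}P_0X(0,s')$, and $MP_0$ has spectral radius less than $1$.

The substitution $t\mapsto-t$ turns \eqref{sys} into the system with coefficients $-A(-t)$ and $-B(-t)$. By Lemma \ref{time} this \emph{reversed system} is again controllable without constraints. Its monodromy matrix is $M^{-1}$, so the stable and unstable subspaces are interchanged. We choose $\gamma$ and $\alpha$ so that \eqref{decay} holds for both systems.

\section{The autonomized system}\label{S3}

Let $\Sp^1=\R/T\mathbb{Z}$. The autonomized system on $\Sp^1\times\R^d$ moves along the curves $t\mapsto(t\bmod T,x(t))$, where $x(\cdot)$ is a trajectory of \eqref{sys}. Its reachable and controllable sets are
\begin{align*}
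\bR^a(\tau,x)&=\{(t\bmod T,\varphi(t;\tau,x,u))\mid t\ge\tau,\ u\in\cU\},\\
\bC^a(\tau,x)&=\{(t\bmod T,\varphi(t;\tau,x,u))\mid t\le\tau,\ u\in\cU\}.
\end{align*}
We abbreviate $\bR^a:=\bR^a(0,0)$ and $\bC^a:=\bC^a(0,0)$. It is convenient to leave the time spent at the origin free, and to define for $t\in\R$
\[
R_t:=\{\varphi(t;s,0,u)\mid s\le t,\ u\in\cU\},\qquad
C_t:=\{\varphi(t;s,0,u)\mid s\ge t,\ u\in\cU\}.
\]
Time reversal interchanges $R_t$ and $C_{-t}$. Concatenation shows that
\begin{equation}\label{inv}
\varphi(t;s,R_s,u)\subset R_t\quad\text{and}\quad\varphi(s;t,C_t,u)\subset C_s
\qquad\text{for }s\le t,\ u\in\cU .
\end{equation}

\begin{lemma}\label{fib}
The sets $R_t$ and $C_t$ are convex and $T$-periodic in $t$. The fibers of $\bR^a$, $\bC^a$, and $\overline{\bR^a}$ over $\tau$ are $R_\tau$, $C_\tau$, and $\overline{R_\tau}$, respectively.
\end{lemma}

\begin{proof}
Periodicity follows by shifting. Since a trajectory can rest at $0$, the time $s$ in the definition of $R_t$ may be replaced by any earlier time. Choosing the same $s$ for two points gives convexity, and choosing $s\in T\mathbb{Z}$ identifies $R_\tau$ with the fiber of $\bR^a$. The same argument applies to $C_t$.

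Finally, let $t_n\to\tau$ and $x_n=\varphi(t_n;s_n,0,u_n)\to x$, where $s_n\le\min(t_n,\tau)$. Then the points $\varphi(\tau;t_n,x_n,u_n)$ lie in $R_\tau$. They tend to $x$, because $A$, $B$, and $U$ are bounded.
\end{proof}

\section{Spectral description of the reachable sets and the control set}\label{S4}

We begin with the algebraic lemma which produces small controls.

\begin{lemma}\label{poly}
Let $Y$ be a linear map of a real vector space of dimension $\ell$, and suppose that all its eigenvalues have modulus at least $1$. For every $n\ge1$ there are real numbers $c_1,\dots,c_{\ell n}$ with
\[
\sum_{k}c_kY^k=I\qquad\text{and}\qquad|c_k|\le 2^\ell/n .
\]
\end{lemma}

\begin{proof}
List the eigenvalues $\mu_1,\dots,\mu_\ell$ with algebraic multiplicities, and put
\[
a_j(z):=\frac1n\sum_{k=1}^n\Bigl(\frac z{\mu_j}\Bigr)^k,\qquad
q(z):=1-\prod_{j=1}^\ell\bigl(1-a_j(z)\bigr)=\sum_{k=1}^{\ell n}c_kz^k .
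\]
The $c_k$ are real, since nonreal eigenvalues occur in conjugate pairs. As $a_j(\mu_j)=1$, the characteristic polynomial of $Y$ divides $1-q$. Hence $q(Y)=I$ by the Cayley--Hamilton theorem.

The $n$ coefficients of $a_j$ have modulus at most $1/n$, so multiplication by $a_j$ does not increase the largest modulus of the coefficients of a polynomial. Thus each of the $2^\ell-1$ products $\pm a_{j_1}\cdots a_{j_i}$ in the expansion of $q$ has coefficients of modulus at most $1/n$.
\end{proof}

The next lemma applies this identity to shifted copies of one control.

\begin{lemma}\label{center}
For every $t\in\R$ the set $R_t$ is a neighborhood of $0$ and contains $E_t^{+,0}$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{time} to a basis of $\R^d$. This gives controls $w_x\in L^\infty(\R,\R^m)$, depending linearly on $x\in\R^d$, which vanish outside $[t-S,t)$ and steer $0$ to $x$ on this interval. For small $x$ we have $w_x\in\cU$, which proves the first assertion.

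Now let $x\in E_t^{+,0}$, and take $c_k$ from Lemma \ref{poly} for the restriction $Y$ of $X(t+S,t)$ to $E_t^{+,0}$. The control $w_x(\cdot+kS)$ steers $0$ to $x$ at time $t-kS$ and vanishes afterwards, so it yields the state $Y^kx$ at time $t$. By superposition,
\[
u:=\sum_kc_k\,w_x(\cdot+kS)
\]
steers $0$ to $\sum_kc_kY^kx=x$ at time $t$. The summands act on disjoint intervals. Hence $\|u\|_\infty\le2^d\|w_x\|_\infty/n$, and $u\in\cU$ for large $n$.
\end{proof}

We can now determine the reachable and controllable sets. Define
\[
K_t^-:=R_t\cap E_t^-\qquad\text{and}\qquad K_t^+:=C_t\cap E_t^+ .
\]

\begin{theorem}\label{reach}
Let \eqref{sys} be controllable without constraints.

(i) The sets $\bR^a$ and $\bC^a$ are open and contain $\Sp^1\times\{0\}$.

(ii) The sets $K^\pm_\tau$ are convex and uniformly bounded, and
\[
\bR^a=\cK^-\oplus\cE^{+,0},\qquad\bC^a=\cE^{-,0}\oplus\cK^+ .
\]

(iii) Every trajectory $x(\cdot)$ satisfies, for $s\le t$,
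\begin{equation}\label{attr}
\dist(x(t),R_t)\le\gamma e^{-\alpha(t-s)}\|x(s)\|,\qquad
\dist(x(s),C_s)\le\gamma e^{-\alpha(t-s)}\|x(t)\| .
\end{equation}
\end{theorem}

\begin{proof}
By time reversal it suffices to treat the reachable sets. In each part we keep the control and move the initial point within $R_s$, using \eqref{inv} and Lemma \ref{center}. For (i) and (ii), fix $x=\varphi(t;s,0,u)\in R_t$ with $s<t$.

(i) The map $(t',y)\mapsto(t',\varphi(t';s,y,u))$ is a homeomorphism of $\R\times\R^d$ which sends $(t,0)$ to $(t,x)$. It sends the neighborhood $(s,\infty)\times R_s$ of $(t,0)$ into $\{(t',x')\mid x'\in R_{t'}\}$. Hence $\bR^a$ is open, and clearly $0\in R_t$ for all $t$.

(ii) For $y\in E_t^{+,0}$ we have $X(s,t)y\in E_s^{+,0}\subset R_s$, and therefore
\[
x+y=\varphi(t;s,X(s,t)y,u)\in R_t .
\]
Thus $R_t+E_t^{+,0}=R_t$, which means that $K_t^-=P_tR_t$ and $R_t=K_t^-\oplus E_t^{+,0}$. Convexity follows from Lemma \ref{fib}. By \eqref{vop} and \eqref{decay},
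\[
\|P_tx\|\le\int_s^t\|X(t,\sigma)P_\sigma\|\,\|B(\sigma)u(\sigma)\|\,d\sigma
\le\frac\gamma\alpha\,\|B\|_\infty\sup_{\omega\in U}\|\omega\| .
\]

(iii) Let $u$ be the control of $x(\cdot)$. Since $(I-P_s)x(s)\in E_s^{+,0}\subset R_s$,
\[
x(t)-X(t,s)P_sx(s)=\varphi(t;s,(I-P_s)x(s),u)\in R_t .
\]
Now apply \eqref{decay}.
\end{proof}

We use the same notion of control set as \cite{CSS}.

\begin{definition}\label{cs}
A control set of the autonomized system is a nonvoid set $F\subset\Sp^1\times\R^d$ which is maximal with the following two properties.

(a) From every $\xi\in F$ some control keeps the system in $F$ for all later times.

(b) $F\subset\overline{\bR^a(\xi)}$ for every $\xi\in F$.
\end{definition}

The following theorem is the main result.

\begin{theorem}\label{main}
Let \eqref{sys} be controllable without constraints. Then
\[
D^a:=\overline{\bR^a}\cap\bC^a
\]
is the only control set with nonvoid interior of the autonomized system. Its fiber over $\tau$ is $\overline{K^-_\tau}\oplus E^0_\tau\oplus K^+_\tau$, and
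\begin{equation}\label{intD}
\Sp^1\times\{0\}\subset\inte D^a=\bR^a\cap\bC^a=\cK^-\oplus\cE^0\oplus\cK^+ .
\end{equation}
In particular, $\inte D^a$ is unbounded if and only if $\cE^0$ is nontrivial.
\end{theorem}

\begin{proof}
\emph{Step 1: the formulas.} By Lemma \ref{fib} and Theorem \ref{reach}(ii), the fiber of $D^a$ is
\[
\overline{R_\tau}\cap C_\tau=\bigl(\overline{K_\tau^-}\oplus E_\tau^0\oplus E_\tau^+\bigr)\cap\bigl(E_\tau^-\oplus E_\tau^0\oplus K_\tau^+\bigr)=\overline{K^-_\tau}\oplus E^0_\tau\oplus K^+_\tau .
\]
Likewise $\bR^a\cap\bC^a=\cK^-\oplus\cE^0\oplus\cK^+$. This set is open, so it lies in $\inte D^a$. Conversely, $(\tau,x)\in\inte D^a$ implies $x\in\inte\overline{R_\tau}=R_\tau$, because $R_\tau$ is open and convex. This proves \eqref{intD}. The last assertion follows since $\cK^\pm$ are bounded.

\emph{Step 2: $D^a$ has properties (a) and (b).} Steer $\xi\in D^a$ to $(0,0)$ and then apply the control $0$. This path stays in $\bC^a$. It also stays in $\overline{\bR^a}$, because the first inclusion in \eqref{inv} passes to closures. This gives (a). Since $\xi$ can be steered to $(0,0)$, we have $\bR^a\subset\bR^a(\xi)$, which gives (b).

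\emph{Step 3: every set $F$ with (a), (b), and nonvoid interior lies in $D^a$.} Let $\xi=(\tau,x)\in F$. By (a) we can stay in $F$ for time $n$, and by (b) we can then return to within $1/n$ of $\xi$. So there are trajectories $x_n(\cdot)$ and times $t_n\ge\tau+n$ with
\[
x_n(\tau)=x\qquad\text{and}\qquad(t_n\bmod T,x_n(t_n))\to\xi .
\]
Estimate \eqref{attr} on $[\tau,t_n]$ gives $\dist(x_n(t_n),R_{t_n})\to0$ and $\dist(x,C_\tau)=0$. Hence $F\subset\overline{\bR^a}\cap\overline{\bC^a}$. As $F$ has nonvoid interior, it therefore meets $\bC^a$. Since $\bC^a$ is open, (b) shows that every point of $F$ can be steered into $\bC^a$, and hence belongs to $\bC^a$. Thus $F\subset D^a$.

Step 3, applied to sets containing $D^a$, shows that $D^a$ is maximal. Applied to any control set $F$ with nonvoid interior, it gives $F\subset D^a$, and so $F=D^a$ by maximality of $F$.
\end{proof}

It remains to compare with the formulation in \cite{CSS}. There $K^-_\tau$ and $K^+_\tau$ are defined as $(\inte R_\tau)\cap E^-_\tau$ and $(\inte C_\tau)\cap E^+_\tau$. By Theorem \ref{reach}(i) these are our sets. Together with the two theorems above, the following corollary gives all assertions of \cite[Theorems 4.3 and 4.6]{CSS}.

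\begin{corollary}\label{orig}
Let \eqref{sys} be controllable without constraints, and put $Y(\tau):=X(dT+\tau,\tau)$. Then
\begin{gather*}
Y(\cdot)\cK^-\oplus\cE^{+,0}\subset\inte\bR^a\subset\cK^-\oplus\cE^{+,0},\\
\cE^{-,0}\oplus Y(\cdot)^{-1}\cK^+\subset\inte\bC^a\subset\cE^{-,0}\oplus\cK^+,\\
Y(\cdot)\cK^-\oplus\cE^0\oplus Y(\cdot)^{-1}\cK^+\subset\inte D^a\subset D^a\subset
Y(\cdot)^{-1}\overline{\cK^-}\oplus\cE^0\oplus Y(\cdot)\cK^+ .
\end{gather*}
\end{corollary}

\begin{proof}
Periodicity and \eqref{inv} with $u=0$ give $Y(\tau)K_\tau^-\subset K_\tau^-$ and $Y(\tau)^{-1}K_\tau^+\subset K_\tau^+$. Hence also $\overline{K_\tau^-}\subset Y(\tau)^{-1}\overline{K_\tau^-}$ and $K_\tau^+\subset Y(\tau)K_\tau^+$. Insert these inclusions into the equalities of Theorems \ref{reach} and \ref{main}.
\end{proof}

\begin{remark}
Convexity of $U$ was used only for the convexity assertions and for the inclusion $\inte D^a\subset\bR^a$. The set $U$ need not be closed.
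\end{remark}

\begin{example}
For $\dot x_1=x_2$, $\dot x_2=u$, one may take $T=S=1$. The map $Y$ in Lemma \ref{center} is then a Jordan block with $\mu_1=\mu_2=1$, and $q=2a_1-a_1^2$ has the coefficients
\[
c_k=\frac{2n+1-k}{n^2}\quad(1\le k\le n),\qquad c_k=-\frac{2n+1-k}{n^2}\quad(n<k\le2n).
\]
They satisfy $\sum c_k=1$ and $\sum kc_k=0$, so that $\sum c_kY^k=I$. Every point is reached by $2n$ copies of a single control, with weights of modulus at most $2/n$.
\end{example}

\section{The Poincar\'e sphere}\label{S5}

This section derives \cite[Theorem 5.3]{CSS}. Let $\Sp^{d,+}$ be the open upper hemisphere and $\Sp^{d,0}$ the equator of the unit sphere in $\R^{d+1}$. The homeomorphism
\[
e_P:\Sp^1\times\R^d\to\Sp^1\times\Sp^{d,+},\qquad e_P(\tau,x)=\Bigl(\tau,\frac{(x,1)}{\|(x,1)\|}\Bigr),
\]
carries the autonomized system to the induced system on the hemisphere. For $F\subset\Sp^1\times\R^d$ write $F_\infty:=\overline{e_P(F)}\cap(\Sp^1\times\Sp^{d,0})$.

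\begin{corollary}
Let \eqref{sys} be controllable without constraints. Then $e_P(D^a)$ is the only control set with nonvoid interior in $\Sp^1\times\Sp^{d,+}$, and
\[
(\bR^a)_\infty=(\cE^{+,0})_\infty,\qquad(\bC^a)_\infty=(\cE^{-,0})_\infty,\qquad(\inte D^a)_\infty=(\cE^0)_\infty .
\]
In particular, $\inte D^a$ is bounded if and only if $(\inte D^a)_\infty$ is void.
\end{corollary}

\begin{proof}
The first assertion is Theorem \ref{main}, transported by $e_P$. A point $(\tau,(y,0))$ lies in $F_\infty$ if and only if there are $(\tau_n,x_n)\in F$ with $\tau_n\to\tau$, $\|x_n\|\to\infty$, and $x_n/\|x_n\|\to y$. Adding a bounded sequence to $x_n$ does not change these limits. So the bounded summands $\cK^\pm$ in Theorem \ref{reach}(ii) and in \eqref{intD} can be omitted.
\end{proof}

\section{Control sets of quasi-affine systems}\label{S6}

Finally we apply estimate \eqref{attr} to the system
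\begin{equation}\label{qa}
\dot x(t)=A(v(t))x(t)+B(v(t))u(t),\qquad A(v)=A_0+\sum_{i=1}^pv_iA_i .
\end{equation}
Here $B(\cdot)$ is continuous, and the measurable controls $(u,v)$ take values in a compact convex neighborhood $U\times V$ of the origin in $\R^m\times\R^p$. Write $\bR(x)$ and $\bC(x)$ for the reachable and controllable sets in $\R^d$. Control sets are defined as in Definition \ref{cs}. A fixed periodic control $v$ turns \eqref{qa} into a system of the form \eqref{sys}. If that system is controllable without constraints, we denote its control set from Theorem \ref{main} by $D_v^a$. Let $\pi_2(\tau,x)=x$.

The next theorem gives the conclusions of \cite[Theorems 7.1 and 7.2]{CSS}. It assumes neither local accessibility nor that the Floquet exponents are nonzero.

\begin{theorem}
Suppose that for every periodic control $v$ the resulting periodic linear system is controllable without constraints on $u$. Then $D:=\overline{\bR(0)}\cap\bC(0)$ is the only control set of \eqref{qa} with nonvoid interior. It contains every $\pi_2(D_v^a)$, and
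\[
\overline D=\overline G,\qquad\text{where}\quad G:=\bigcup_{v\text{ periodic}}\pi_2(\inte D_v^a).
\]
\end{theorem}

\begin{proof}
Trajectories for a fixed $v$ are trajectories of \eqref{qa}. So Theorem \ref{main} gives $\pi_2(D_v^a)\subset D$ and $G\subset\bR(0)\cap\bC(0)$. In particular, $\bR(0)$ and $\bC(0)$ are neighborhoods of $0$. They are then open, since the solution maps are homeomorphisms. As in Step 2 of the proof of Theorem \ref{main}, the set $D$ has properties (a) and (b).

Let $F$ be any set with (a), (b), and nonvoid interior, and let $x\in\inte F$. We first find a periodic trajectory through $x$. The control $v=0$ is periodic, so the autonomous pair $(A_0,B(0))$ is controllable. By Kalman's criterion it is controllable on every interval of positive length; cf.\ \cite[Chapter 3]{Son98}. Hence, for each $s>0$, the points which can be steered to $x$ in time $s$ form a neighborhood of $e^{-sA_0}x$. For small $s$ the point $e^{-sA_0}x$ lies in $F$. By (b) we can steer $x$ into that neighborhood, and from there back to $x$. Repetition yields a periodic control $(u,v)$ and a periodic trajectory with $x(0)=x$.

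This is a bounded trajectory of the periodic linear system for $v$. Apply \eqref{attr} to it on $[-n,0]$ and on $[0,n]$, and let $n\to\infty$. With the sets belonging to this system, we obtain
\[
x\in\overline{R_0}\cap\overline{C_0}=\overline{K_0^-\oplus E_0^0\oplus K_0^+}\subset\overline{\pi_2(\inte D_v^a)} .
\]
Thus $\inte F\subset\overline G$, and so $F$ contains a point $g\in G\subset\bR(0)\cap\bC(0)$. By (b), $F\subset\overline{\bR(g)}\subset\overline{\bR(0)}$, and every point of $F$ can be steered into the open set $\bC(0)$. Hence $F\subset D$, which proves maximality and uniqueness.

For $F=D$ we get $\bR(0)\cap\bC(0)\subset\inte D\subset\overline G\subset\overline D$. The first of these sets is dense in $D$, because $\bC(0)$ is open. Hence $\overline D=\overline G$.
\end{proof}

\end{document}
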